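# APPROXIMATING THE 2-SUM OF TREES AND PLANAR MESHES WITHIN $(\log\log n)^{1/7-\epsilon}$ IS QUASI-NP-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2-sum of a sparse symmetric matrix is the quantity that spectral envelope-reducing orderings attempt to minimize. George and Pothen proved that minimizing it is NP-complete, but found the spectral ordering to be within a factor of two of optimal on their finite element test problems. We show that, unless P = NP, no polynomial-time algorithm guarantees any constant factor, even on trees of maximum degree three, or on triangulations of simple polygons by congruent right triangles. Unless NP has quasi-polynomial-time algorithms, no factor $(\log\log n)^{\gamma}$ with $\gamma<1/7$ can be guaranteed on these classes. The same statements hold for the row-width bound on the work in an envelope Cholesky factorization. With a different exponent, they hold for the $p$-sum for every rational $p>1$, whereas the 1-sum of a tree can be minimized in polynomial time. The only hardness result we use is the PCP theorem, in its bounded-occurrence form.

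**Key words.** 2-sum problem, $p$-sum problem, envelope reduction, hardness of approximation, reordering algorithms, seriation, sparse matrices, trees.

**AMS subject classifications.** 65F50, 68Q17, 68R10.

## 1. Introduction.

We show that the minimum 2-sum of a sparse symmetric matrix is hard to approximate even when its adjacency graph is a tree or a uniform planar mesh. The 2-sum adds $(i-j)^2$ over the nonzeros $a_{ij}$ in the lower triangle. The spectral envelope-reduction algorithm of Barnard, Pothen, and Simon [3] solves a relaxation of the problem of minimizing it over symmetric permutations. The same problem arises in seriation [10], and multilevel heuristics have been designed for it [17].

George and Pothen [11] proved that the problem is NP-complete on general graphs. They also used Laplacian eigenvalues to certify that the spectral ordering was nearly optimal on their test meshes, and remarked on the contrast between the two findings. Since their aim was to prove guarantees for orderings of finite element meshes, it is natural to ask whether some efficient algorithm is within a constant factor of optimal on all well-shaped meshes.

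We prove that the answer is no, unless P = NP. It remains no for trees of maximum degree three, for which we know of no earlier proof that even the exact problem is NP-hard. If NP does not have quasi-polynomial-time algorithms, then the ratio cannot be $O((\log\log n)^\gamma)$ for any $\gamma<1/7$. These results extend, with an exponent depending on $p$, to the $p$-sums of Juvan and Mohar [12] for every rational $p>1$. The condition $p>1$ is essential: on trees, both the 1-sum [19] and the envelope size [13] can be minimized in polynomial time.

Blum, Konjevod, Ravi, and Vempala [4] obtained a polylogarithmic approximation for the 2-sum by semidefinite programming. The earlier inapproximability results known to us concern $p=1$ and $p=\infty$. Constant factors were excluded for the 1-sum and related layout problems under the Small-Set Expansion Hypothesis [16, 2]. Constant-factor hardness has recently been established for uniform sparsest cut [15], and for the 1-sum and several width parameters [5]. Those results rest on the difficulty of finding good cuts, which is absent in trees. The closest result to ours is due to Dubey, Feige, and Unger [7], who showed that the bandwidth of a caterpillar is NP-hard to approximate within any constant. For the bandwidth it suffices to force one long edge, while for finite $p$ the loss must persist on average.

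Several ingredients of our proof have antecedents. Nested constructions were used for bandwidth in [6, 7]. Jobs operating at widely separated scales, which therefore overlap poorly, were used in shop scheduling by Feige and Scheideler [9] and by Mastrolilli and Svensson [14]. Our starting point is a variant of the interval selection problem studied by Spieksma [20], and we use a greedy code for insertions and deletions, as in Schulman and Zuckerman [18].

The paper is organized as follows. Section 2 defines the problems and states the results. Section 3 encodes satisfiability as an interval selection problem, and Section 4 builds a tree from this problem. In Section 5 we order the tree with a small $p$-sum when the formula is satisfiable. In Section 6 we prove that every ordering has a much larger $p$-sum when the formula is far from satisfiable. Section 7 transfers the gap to meshes and completes the proof, and Section 8 lists some remaining questions.

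## 2. The $p$-sum problems.

**2.1. Definitions.** Let $G=(V,E)$ be the adjacency graph of a symmetric matrix of order $n$, and let $\alpha:V\to\{1,\dots,n\}$ be an ordering. The *length* of an edge $e=(v,w)$ is $|e|=|\alpha(v)-\alpha(w)|$. We fix a rational number $p>1$, and for a subgraph $F$ we write

$$\sigma(F)=\sum_{e\in F}|e|^p .$$

Thus $\sigma(G)$ is the $p$-sum, denoted by $\sigma_p^p$ in [11]. Its minimum over all orderings is $\sigma_{\min}(G)$. Unless stated otherwise, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$.

The *row-width* $r(v)$ is the length of the longest edge from $v$ to a lower-numbered vertex, or zero if there is none. The envelope size is $\sum_v r(v)$. The quantity $\mathrm{Wbound}=\sum_v r(v)^2$ bounds the work in an envelope Cholesky factorization, up to a constant factor. If $p=2$ and $G$ has maximum degree $\Delta$, then [11, Theorem 2.1]

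$$\mathrm{Wbound}_{\min}(G)\le\sigma_{\min}(G)\le\Delta\,\mathrm{Wbound}_{\min}(G). \tag{2.1}$$

**2.2. Complexity of approximation.** Define

$$\gamma_p=\frac{(p-1)^3}{3p^2-3p+1},\qquad\text{so that }\gamma_2=\frac17 .$$

THEOREM 2.1. *Let $p>1$ be rational, and let $\mathcal G$ be any one of the following classes:*

- *trees of maximum degree three;*
- *connected induced subgraphs of the two-dimensional 5-point grid;*
- *triangulations of simple polygons by congruent right isosceles triangles.*

*(i) For every constant $C$, it is NP-hard to approximate $\sigma_{\min}$ on $\mathcal G$ within a factor $C$.*

*(ii) If $0<\gamma<\gamma_p$, then no polynomial-time algorithm approximates $\sigma_{\min}$ on $\mathcal G$ within a factor $O((\log\log n)^\gamma)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$.*

*Both statements hold for algorithms that only estimate the value.*

In particular, unless P = NP, no lower bound computable in polynomial time is tight to within a constant on these classes. Since their degrees are bounded, (2.1) gives a further consequence.

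COROLLARY 2.2. *Statements (i) and (ii) hold for $\mathrm{Wbound}_{\min}$ on each of the three classes, with $1/7$ in place of $\gamma_p$.* $\square$

**2.3. Hulls of subgraphs.** Given an ordering, the *hull* $[F]$ of a subgraph $F$ is the smallest real interval containing the numbers of its vertices. Its length is the *span* of $F$. If $F$ is connected, the hulls of its edges cover $[F]$.

We write $|U|$ for the measure of a set $U$ of real numbers. If $F$ has $k$ edges and their hulls cover $U$, then Hölder's inequality gives

$$|U|^p\le k^{p-1}\sum_{e\in F}|e|^{p-1}\,\bigl|[e]\cap U\bigr|\le k^{p-1}\sigma(F). \tag{2.2}$$

An ordering may fold a path back on itself. The next lemma lets us disregard such folds. A *chain* is a sequence of connected subgraphs in which consecutive members share a vertex.

LEMMA 2.3. *For a chain $F_1,\dots,F_k$ there is a monotone (non-decreasing or non-increasing) map $\iota$ from $[F_1\cup\dots\cup F_k]$ to $\{1,\dots,k\}$ such that $z\in[F_{\iota(z)}]$ for every $z$.*

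*Proof.* Let $F_i$ contain the lowest-numbered vertex and $F_j$ the highest. Reversing the chain if necessary, assume $i\le j$. Let $\iota(z)$ be the least index $h\ge i$ such that $F_h$ has a vertex numbered at least $z$. Either $h=i$, or $F_h$ shares a vertex with $F_{h-1}$, whose vertices are all numbered below $z$. In both cases $z\in[F_h]$. $\square$

## 3. An interval selection problem.

**3.1. Jobs and sites.** We use the following form of the PCP theorem [1], proved in [8, Section 2.1]. Consider formulas in which each clause has three distinct variables and each variable occurs five times. For some constant $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a fraction $\varepsilon_0$ of the clauses.

Replace the occurrences of each variable by five new variables $x_1,\dots,x_5$, and add the clauses $\bar x_i\vee x_{i+1}$, with indices modulo five. The number of clauses is multiplied by four. An assignment falsifying $k$ clauses of the new formula yields one falsifying at most $5k$ clauses of the old formula.

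We may therefore work with formulas $\Phi$ in which each clause has two or three distinct variables, and each variable occurs twice with one sign and once with the other. Put $\varepsilon=\varepsilon_0/20$, and call $\Phi$ *far* if every assignment falsifies at least a fraction $\varepsilon$ of its clauses. It is NP-hard to distinguish satisfiable formulas from far ones. Let $\nu$ be the total number of variables and clauses of $\Phi$. At least $\nu/2$ of these are clauses.

Take $R$ copies of $\Phi$ on disjoint variables. We arrange *sites* in a row, copy after copy, with a group of twelve consecutive sites for each variable. Within a group, the runs 1–4 and 5–8 belong to the two occurrences of equal sign, and the run 3–6 belongs to the remaining occurrence.

There are $R\nu$ *jobs*. Each job has three *options*, not necessarily distinct, and each option is a run of four sites.

- Each clause has a job whose options are the runs of its literals. If it has only two literals, one option is repeated.
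- Each variable has a *guard* job, all of whose options equal the run 9–12 of its group.

A job consists of four *parts*. The *list* of its $j$th part consists of the $j$th sites of its three options.

LEMMA 3.1. *(i) If $\Phi$ is satisfiable, one option can be chosen for each job so that the chosen runs are disjoint.*

*(ii) Let $\Phi$ be far, and let $S$ be a set of jobs. Suppose each part of each job in $S$ is assigned a site from its list, and no site assigned to one job lies strictly between two sites assigned to another. Then at least $\varepsilon R\nu/6$ jobs are not in $S$.*

*Proof.* For (i), choose a true literal in each clause.

For (ii), let $x$ jobs be missing from $S$. Suppose a clause job in $S$ uses sites from more than one group. The guard sites of the first of these groups lie strictly between two of its sites, so that guard is missing. Each guard is charged in this way by at most three clauses.

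Every other clause job in $S$ uses the four sites of one option, and thus selects a literal. Opposite literals cannot both be selected, since site 3 lies between sites 1 and 4, and site 6 lies between sites 5 and 8. Hence some assignment falsifies at most $3x$ clauses in the $R$ copies. It follows that $3x\ge\varepsilon R\nu/2$. $\square$

**3.2. A code.** We refer to both sites and parts as *tiles*. Each tile will receive its own codeword.

LEMMA 3.2. *Given positive integers $P$ and $\Gamma$, let $t=\lceil\log_2P\rceil+2$, $\ell=\Gamma t$, and $D=16\Gamma^2$. There are $P$ strings in $\{1,\dots,D\}^\ell$, no two of which have a common subsequence of length $t$, even after one of them is reversed. They can be found in time polynomial in $D^\ell$.*

*Proof.* A random string has a common subsequence of length $t$ with a fixed string with probability at most

$$\binom{\ell}{t}^2D^{-t}\le(e^2\Gamma^2/D)^t\le2^{-t}.$$

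Since $2P\cdot2^{-t}<1$, the strings can be chosen one at a time by exhaustive search. $\square$

## 4. Construction of the tree.

We first describe the idea. Consider a path that carries many small subtrees at regular intervals. Wherever the path passes, it must either bring its subtrees along or have long edges. When $h$ such paths pass over the same place, they compete for room, and their joint cost grows like $h^p$ rather than $h$.

Two paths whose subtrees have equal sizes can be interleaved one whole subtree at a time. If the sizes are very different, the path with the small subtrees intrudes on the interior of the large ones. We choose the sizes according to the codewords, so that intrusions can be avoided if $\Phi$ is satisfiable, and are frequent if $\Phi$ is far. The subtrees are built recursively, and the intrusions accumulate over $K$ levels.

**4.1. Parameters.** Let $g$ be a positive integer; the gap we obtain will be $\Omega(g)$. Let $\eta>0$ be a sufficiently small constant, depending only on $p$, with $1/\eta$ an integer. The implied constants in Sections 5 and 6 do not depend on $\eta$. Set

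$$W=\left\lceil(g/\eta)^{1/(p-1)}\right\rceil,\qquad \Gamma=8gW/\eta,\qquad R=g/\eta^2,$$

$$\theta=\left(\frac{(\eta/2W)^p}{4g}\right)^{1/(p-1)},\qquad K=\left\lceil\left(\frac{g}{\eta\,\theta^p}\right)^{1/(p-1)}\right\rceil. \tag{4.1}$$

Form the jobs and sites for $R$ copies of $\Phi$. Apply Lemma 3.2, with $P$ the number of tiles, to give each tile $A$ a codeword $x^A$. We call the symbols $1,\dots,D$ *colors*.

Let $Q$ be $\ell$ times the number of sites plus $4\ell$ times the number of parts. Then $R$ divides $Q$, and

$$16R\nu\ell\le Q\le28R\nu\ell. \tag{4.2}$$

In particular $g$, $\Gamma$, and $\nu+3$ are at most $Q$. Finally, let $q=\lceil\nu^{1/(p-1)}\rceil$ and $b=(KQq)^\kappa$. Here the integer $\kappa$, depending only on $p$, is large enough that

$$b\ge KqQ^2\qquad\text{and}\qquad(b/3)^{p-1}\ge(4KQ^3)^p. \tag{4.3}$$

A *type* is a sequence of at most $K$ colors, and its *depth* is its length. List the types lexicographically, with each type preceding its extensions. Give the last type the *mass* $b^2$, and give every other type $b^2$ times the mass of the next one. We denote the mass of $\tau$ by $m_\tau$, and the mass of the empty type by $M$. Thus $M\le b^{4D^K}$. The purpose of this choice is the following property:

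$$m_{\tau c'}\le m_\omega/b^2\quad\text{whenever $\omega$ begins with $\tau c$ and $c'>c$.} \tag{4.4}$$

**4.2. Beads.** For each type $\tau$ we define a tree, called a *bead* of type $\tau$. It has a root of degree one, and $m_\tau$ of its other vertices are designated *heavy*.

A bead of depth $K$ is a path with $m_\tau$ edges, rooted at one end. All its other vertices are heavy.

A bead of smaller depth is called *inner*. To define it, write $m=m_\tau$ and $u=m/Q$. By (4.3), for every color $c$ the number $u$ is a multiple of $m_{\tau c}$, and $m_{\tau c}\le u/\Gamma$. The bead is assembled as follows.

1. A *link* of color $c$ is a path with $m_{\tau c}/b$ edges. Its last vertex is identified with the root of a new bead of type $\tau c$, the *child* carried by the link.

2. A *cell* of color $c$ is a path formed by $u/m_{\tau c}$ links of that color, joined end to end. It has $u/b$ edges, and its children contain $u$ heavy vertices.

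3. A site $A$ is represented by $\ell$ *blocks*. Its $i$th block consists of a path with $u/b$ edges, called a *segment*, and a cell of color $x^A_i$ that starts at the first vertex of the segment. All the segments of all the sites are joined end to end, in order, to form the *spine*. The last vertex of the spine is the root of the bead.

4. A part $B$ with list $(A_1,A_2,A_3)$ is also represented by $\ell$ blocks. Its $i$th block is a path of four cells, with colors
$$x^B_i,\quad x^{A_1}_i,\quad x^{A_2}_i,\quad x^{A_3}_i.$$
All the blocks of the four parts of a job are joined end to end, in order, to form one path.

5. The last vertex of each job is joined to the spine by a *tether*, a path with $qm/(Rb)$ edges. The $\nu$ tethers belonging to a copy of $\Phi$ end at distinct interior vertices of the first segment of that copy. This is possible since $u/b\ge b>\nu$.

From now on we identify tiles and jobs with the subgraphs that represent them. These subgraphs do not include the children. In the $i$th block of a tile $A$, the first (or only) cell has color $x^A_i$, and we call it the *private* cell of the block.

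The spine, the cells, and the tethers form the *frame* of the bead. There are $Q$ cells, so the bead has $m$ heavy vertices, as required. The frame has at most $(2+\nu q)m/b\le m/K$ edges. Consequently every bead of mass $m$ has at most $2m$ edges.

Let $T$ be the bead of the empty type. It is a tree of maximum degree three with at most $2M+1$ vertices. The beads of any one depth partition its $M$ heavy vertices.

## 5. An upper bound for satisfiable formulas.

For later use we treat subdivisions as well. An *$s$-subdivision* of a tree replaces each edge by a path with at least $s$ and at most $2s$ edges. A tree is a 1-subdivision of itself.

LEMMA 5.1. *Place the vertices of a tree on the real line so that each edge $e$ covers an interval $I_e$ of length $d_e>0$. Suppose that, with finitely many exceptions, each point lies in at most $X$ of these intervals, and the sum of $1/d_e$ over those intervals is at most two. Then every $s$-subdivision has an ordering with $p$-sum $O\bigl(s\sum_e(d_e+X)^p\bigr)$.*

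*Proof.* Space the new vertices evenly along each edge, and sort all vertices by position, breaking ties arbitrarily.

Let $J$ be a closed interval of length $\lambda$. Integration gives $\sum_e|I_e\cap J|/d_e\le2\lambda$, so at most $2\lambda$ of the intervals $I_e$ lie inside $J$. At most $2X$ others meet $J$. The path replacing $e$ has at most $2s|I_e\cap J|/d_e+1$ vertices in $J$. Hence $J$ contains at most $6s\lambda+2X$ vertices.

Each of the at most $2s$ edges replacing $e$ covers an interval of length at most $d_e/s$. Its length in the ordering is therefore at most $6d_e+2X$. $\square$

THEOREM 5.2. *If $\Phi$ is satisfiable, every $s$-subdivision $T'$ of $T$ satisfies*

$$\sigma_{\min}(T')=O(sKb^{p-1}M).$$

*Proof.* We place each bead of mass $m$ in an interval of length $m$, with its root at the right end. A bead of depth $K$ is placed with unit spacing.

For an inner bead, choose disjoint options by Lemma 3.1(i), and list the cells of the sites in spine order. Suppose the chosen option sends a part $B$ to the site $A_j$ in its list. In the $i$th block of $B$, pair the cell corresponding to $x^{A_j}_i$ with the cell in the $i$th block of $A_j$. These cells have the same color. Insert the other three cells of the block immediately before or after the pair, preserving their order.

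Following this sequence from left to right, give each unpaired cell a slot of length $u$, and each pair a slot of length $2u$. The cells of a job occupy consecutive slots, and each copy of $\Phi$ occupies an interval of length $m/R$.

Fill each slot with the children of its cells, in order, placing them recursively. In the slot of a pair, alternate the children of the two cells, starting with the cell of the site. Put the first vertex of each cell at the left end of its slot. A cell of a job then ends at the right end of its slot, where the next cell of that job begins. Finally, space the vertices of every link, segment, and tether evenly between its ends.

The edges of the frame have the following lengths.

- A link covers once or twice the mass of its child, so $b\le d_e\le2b$.
- A segment covers a distance between $u$ and $7u$, so $b\le d_e\le7b$.
- A tether joins a point within the first $10u$ of the interval of its copy to a point at least $16u$ into that interval. It covers a distance between $u$ and $m/R$, so $b/(qQ)\le d_e\le b/q$.

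At each depth less than $K$, a point that is not the position of a vertex lies under at most one spine edge, two link edges, and $\nu$ tether edges. It also lies under one edge of a bead of depth $K$. The hypotheses of Lemma 5.1 thus hold with $X=2KQ$, since $1+KQ\cdot qQ/b\le2$. By (4.3) we have $X\le b/q$ and $X^p\le b^{p-1}$.

The beads of depth $K$ contribute $O(MX^p)=O(b^{p-1}M)$ to $\sum_e(d_e+X)^p$. In the frame of a bead of mass $m$, the cells and the spine contribute $O(b^{p-1}m)$. The tethers contribute at most

$$\frac{\nu qm}{b}\left(\frac{2b}{q}\right)^p\le2^pb^{p-1}m.$$

Summing over the $K$ depths of inner beads proves the theorem. $\square$

## 6. A lower bound for far formulas.

Fix an ordering $\alpha$ of $T$. Consider an inner bead of type $\tau$, and a heavy vertex $v$ in one of its children, of type $\tau c$. We say that $v$ is *shadowed* in this bead if its frame contains a cell of color $c'>c$ whose hull contains

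$$[\alpha(v)-m_{\tau c},\ \alpha(v)+m_{\tau c}].$$

Let $h(v)\le K$ be the number of beads in which $v$ is shadowed. We show first that shadows are expensive, and then that they cannot be avoided.

**6.1. The cost of shadows.**

LEMMA 6.1. *For $1\le h\le K$, the number of heavy vertices with $h(v)\ge h$ is $O\bigl(\sigma(T)/(b^{p-1}h^p)\bigr)$.*

*Proof.* Define a measure on the line by

$$\mu(U)=\sum_{e\in T}|e|^{p-1}\bigl|[e]\cap U\bigr|.$$

Its total is $\sigma(T)$. Suppose $h(v)\ge h$, and let $\rho$ be the mass of the bead of depth $K$ containing $v$. Let $J$ and $J'$ be the intervals centered at $\alpha(v)$ with radii $\rho$ and $2\rho$.

*Claim.* $\mu(J')=\Omega(b^{p-1}h^p\,|J'|)$.

Choose cells $C_1,\dots,C_h$ that shadow $v$ in $h$ different beads. The hull of each contains $J$, and by (4.4) each child they carry has mass at most $\rho/b^2$. These $h$ beads are nested, and none of the children carried by the $C_i$ contains $v$. Therefore these children have pairwise disjoint sets of heavy vertices.

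In each $C_i$, retain the links whose hulls meet $J$. Suppose that a retained link or its child has a vertex outside $J'$. The link and child together have at most $3\rho/b^2$ edges, and cover a subinterval of $J'$ of length $\rho$. By (2.2) and (4.3),

$$\mu(J')\ge\rho\,b^{p-1}(b/3)^{p-1}\ge\rho\,b^{p-1}K^p,$$

which proves the claim in this case.

Otherwise, let $a_i$ be the total mass of the children on the retained links of $C_i$. All their heavy vertices lie in $J'$, so $\sum_ia_i\le5\rho$. The retained links of $C_i$ have $a_i/b$ edges and cover $J$. By (2.2) and convexity,

$$\mu(J)\ge\sum_{i=1}^h(2\rho)^p\left(\frac b{a_i}\right)^{p-1}\ge(2\rho)^p\,b^{p-1}\,h\left(\frac h{5\rho}\right)^{p-1}.$$

This completes the proof of the claim.

From the intervals $J'$ of all such vertices, select a subfamily with the same union in which no point is covered more than twice. The claim shows that the union has measure $O(\sigma(T)/(b^{p-1}h^p))$. The union contains the unit interval centered at $\alpha(v)$ for each of these vertices, and the lemma follows. $\square$

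**6.2. Shadows in a single bead.** Call an inner bead of mass $m$ *tame* if

$$\sigma(\text{frame})\le4gb^{p-1}m\qquad\text{and}\qquad\sigma(\text{bead})\le4gKb^{p-1}m. \tag{6.1}$$

Throughout this subsection we fix a tame bead. Cells, blocks, tiles, and jobs are those of its frame. We measure positions and spans in units of $u=m/Q$, and put $\delta=1/\Gamma$. We begin with three consequences of tameness.

First, a link together with its child has at most $3m/b^2$ edges. By (2.2), (6.1), and (4.3), the $p$th power of its span is at most $4gKQ^p(3/b)^{p-1}\le\delta^p$. Thus

$$\text{a link together with its child has span at most }\delta. \tag{6.2}$$

Second, let $U$ be the union of the hulls of $k\ge1$ cells. The $ku$ heavy vertices they carry lie within $\delta$ of $U$, and are at least $1/u$ apart. The $\delta$-neighborhood of $U$ has at most $k$ components, so $ku\le u(|U|+2\delta k)+k$. Since $1/u\le\delta\le1/8$,

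$$\text{the hulls of any $k$ cells cover a set of measure greater than }k/2. \tag{6.3}$$

Third, a block has at most $4u/b$ edges. There are at most $Q$ blocks, so (2.2) and (6.1) give

$$\sum_{\text{blocks}}\mathrm{span}^p\le4^pgQ,\qquad\sum_{\text{blocks}}\mathrm{span}=O(gQ). \tag{6.4}$$

The second bound also holds for the sum over tiles, and for the sum over jobs.

Let $Y$ be the set of points that lie in the hulls of two cells of different colors. Say that a pair $(A,B)$ of distinct tiles *clashes* if $B$ is a part and $A$ is not in its list. In particular, any two distinct parts clash. Let $Z$ be the union of the sets $[A]\cap[B]$ over all clashing pairs.

LEMMA 6.2. *If $|Y|<\eta Q/W$, then $|Z|=O(\eta Q)$.*

*Proof.* Divide the line into *windows* of length $W$. A window is *dirty* if it contains a subset of $Y$ of measure at least $1/2$, or if it meets the hull of a block of span greater than $W/5$. Otherwise it is *clean*.

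Dirty windows of the first kind have total length at most $2\eta Q$. A block of span $d>W/5$ meets windows of total length at most

$$d+2W\le11d\le11(5/W)^{p-1}d^p.$$

By (6.4) and the choice of $W$, the dirty windows have total length $O(\eta Q)$.

We claim that if $(A,B)$ clashes, then $[A]\cap[B]$ contains fewer than $4t$ clean windows. Apply Lemma 2.3 to the chain of blocks of $A$ and to the chain of cells of $B$, obtaining maps $\iota_A$ and $\iota_B$.

Consider such a window, with center $z$. The block $\iota_A(z)$ lies within $W/5$ of $z$. By (6.3), the hull of its private cell has length greater than $1/2$, and hence contains a point $y\notin Y$. The cell $\iota_B(y)$ has the same color as this private cell, and lies within $2W/5$ of $z$. Both cells lie in the interior of the window, so different windows yield different cells.

Since both maps are monotone, the clean windows give a common subsequence of $x^A$ and the color sequence of $B$ or its reversal. The color sequence of $B$ interleaves four codewords, none of which is $x^A$. If there were $4t$ clean windows, then $t$ of the matched symbols would come from one of the four, contrary to Lemma 3.2. This proves the claim. Hence $[A]\cap[B]$ has measure at most $(4t+2)W$ outside the dirty windows.

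It remains to count the pairs of tiles whose hulls meet. Charge each pair to a member with the larger span. If that tile has span $d$, all its partners lie in one interval of length $3d$. Each has at least $\ell$ cells, so by (6.3) there are at most $6d/\ell$ of them. By (6.4) there are $O(gQ/\ell)$ pairs in all. Therefore

$$|Z|=O(\eta Q)+O(gQ\,tW/\ell)=O(\eta Q),$$

since $\ell/t=\Gamma=8gW/\eta$. $\square$

Let $I$ be the hull of the union of all the sites. The next lemma shows that few jobs can avoid the sites by moving beyond their ends. This is the reason for taking $R$ copies of the formula.

LEMMA 6.3. *All but $O(\eta R\nu)$ jobs have their hulls contained in $I$.*

*Proof.* By (6.4), the number of jobs of span greater than $\eta Q$ is $O(g/\eta)=O(\eta R)$. For the tethers, (2.2) and (6.1) give

$$\sum_{\text{tethers}}\mathrm{span}^p\le4g\,q^{p-1}Q^p/R^{p-1}=O\bigl(gR\nu\,(Q/R)^p\bigr).$$

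Since $\eta R=g/\eta\ge1$, the number of tethers of span greater than $\eta Q$ is $O(gR\nu/(\eta R)^p)=O(\eta R\nu)$.

Consider any remaining job whose hull is not contained in $I$. Its tether has a vertex in $I$, so the hull of the job and tether together contains an end of $I$. The job therefore lies within $2\eta Q$ of that end. By (6.3), all such jobs together have at most $16\eta Q$ cells. Each job has $16\ell$ cells, and (4.2) completes the proof. $\square$

LEMMA 6.4. *If $\Phi$ is far, at least $\theta m$ heavy vertices are shadowed in every tame bead of mass $m$.*

*Proof.* We first show that $|Y|\ge\eta Q/W$. Suppose not. By Lemma 6.2 and (6.3), only $O(\eta Q/\ell)=O(\eta R\nu)$ parts have their hulls contained in $Z$. Let $S$ consist of the jobs that have no such part and whose hulls lie in $I$. By Lemma 6.3, $S$ omits $O(\eta R\nu)$ jobs.

Apply Lemma 2.3 to the chain of sites, obtaining a monotone map $\iota$ on $I$. For each part $B$ of a job in $S$, choose a point $z_B\in[B]\setminus Z$, and assign to $B$ the site $\iota(z_B)$. The hull of this site contains $z_B$. Since $z_B\notin Z$, the site belongs to the list of $B$.

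Suppose the site assigned to $B$ lies strictly between those assigned to two parts $B_1,B_2$ of another job. By monotonicity, $z_B$ lies between $z_{B_1}$ and $z_{B_2}$. It is then in the hull of some part of the other job. That part clashes with $B$, which contradicts $z_B\notin Z$.

Lemma 3.1(ii) now shows that $S$ omits at least $\varepsilon R\nu/6$ jobs. For sufficiently small $\eta$ this is a contradiction. Hence $|Y|\ge\eta Q/W$.

Let $Y'$ consist of the points $y$ that lie in the hull of some cell, while $[y-2\delta,y+2\delta]$ lies in the hull of a cell of higher color. Then

$$|Y'|\ge|Y|-4\delta Q\ge\eta Q/(2W).$$

For each $y\in Y'$, take a link of the lower-colored cell whose hull contains $y$. By (6.2), its child lies within $\delta$ of $y$. The mass of this child is at most $\delta u$, so all its heavy vertices are shadowed.

Let the children obtained in this way have total mass $\theta'm$. Their links have $\theta'm/b$ edges and cover $Y'$. Returning to the original units, (2.2) and (6.1) give

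$$\left(\frac{\eta m}{2W}\right)^p\le\left(\frac{\theta'm}{b}\right)^{p-1}4gb^{p-1}m.$$

By (4.1), this says that $\theta'\ge\theta$. $\square$

**6.3. Summing over the depths.**

THEOREM 6.5. *If $\Phi$ is far, then $\sigma_{\min}(T)>gKb^{p-1}M$.*

*Proof.* Suppose some ordering has $\sigma(T)\le gKb^{p-1}M$. The masses of all the inner beads sum to $KM$. Since their frames are edge-disjoint, those that violate the first condition in (6.1) have total mass at most $KM/4$. Beads of equal depth are edge-disjoint, so at each depth those that violate the second condition have total mass at most $M/4$. The tame beads thus have total mass at least $KM/2$, and Lemma 6.4 gives

$$\sum_vh(v)\ge\theta KM/2.$$

On the other hand, by Lemma 6.1 and since $p>1$,

$$\sum_vh(v)\le\sum_{h\ge1}\min\{M,\ O(gKM/h^p)\}=O\bigl(M(gK)^{1/p}\bigr).$$

Hence $\theta^pK^{p-1}=O(g)$. But (4.1) gives $\theta^pK^{p-1}\ge g/\eta$, a contradiction for sufficiently small $\eta$. $\square$

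## 7. From trees to meshes.

**7.1. Subdivisions.** Theorem 5.2 already covers subdivisions. The next lemma carries the lower bound over to them.

LEMMA 7.1. *If $T'$ is an $s$-subdivision of a tree $T$ of maximum degree three, then $\sigma_{\min}(T')=\Omega(s\,\sigma_{\min}(T))$.*

*Proof.* Root $T$, and fix an optimal ordering of $T'$. For each vertex $v$ of $T$ other than the root, let $P_v$ be the path replacing the edge from $v$ to its parent. Independently for each $v$, choose a uniformly random representative among the vertices of $P_v$ other than the parent. The root represents itself, and its path consists of itself alone. Order $T$ by the positions of the representatives.

Let $w$ be the parent of $v$, and let $d\ge s$ be the span of $F=P_v\cup P_w$. The length of $(v,w)$ in the new ordering is at most the number of representatives in $[F]$. Apart from the root, this is a sum of independent indicator variables with total mean at most $(d+1)/s$. The $p$th moment of such a sum with mean $\lambda$ is $O((1+\lambda)^p)$. The expected contribution of $(v,w)$ is therefore $O((d/s)^p)$.

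Since $F$ has at most $4s$ edges, (2.2) bounds this by $O(\sigma(F)/s)$. Each path $P_v$ occurs in at most three of the subgraphs $F$, and summing proves the lemma. $\square$

**7.2. Embedding in the grid.** Let $T$ be the tree of Section 4, with $n_0$ vertices. Each vertex has at most two successors away from the root, so we may regard $T$ as a binary tree and number it in inorder. Place a vertex with number $i$ and distance $k$ from the root at $(2i,-2n_0k)$. Join each vertex to a successor by moving horizontally to the column of the successor, and then down.

The vertical pieces lie in distinct columns. Horizontal pieces in the same row lie within the column ranges of disjoint subtrees, or leave one vertex in opposite directions. Hence the paths meet only at common ends. Each has between $2n_0$ and $4n_0$ unit edges. All their corners and ends have even coordinates, so the grid points on them induce no further edges. We obtain a $2n_0$-subdivision $T'$ of $T$ that is an induced subgraph of the 5-point grid.

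Next take the unit squares centered at the vertices of $T'$. Their union thickens a tree drawn on the even grid lines to width one, and is a simple polygon. Cut all the squares along parallel diagonals, and let $H$ be the graph of the resulting triangulation. Its maximum degree is at most six.

LEMMA 7.2. *The minimum $p$-sums of $H$ and $T'$ are within a constant factor of each other.*

*Proof.* Map each vertex of $T'$ to the lower left corner of its square, and each vertex of $H$ to the center of a square containing it. Two squares touch only if their centers are at distance at most two in $T'$. Thus both maps are at most four-to-one, and both send adjacent vertices to vertices at distance at most four.

Given an ordering of either graph, order the other by the positions of the images. The length of an edge $(v,w)$ is then at most a constant times the length of the longest edge within distance four of the image of $v$. Since the degrees are bounded, each edge is used in $O(1)$ such estimates. $\square$

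**7.3. Proof of Theorem 2.1.** Let $G$ be $T$, $T'$, or $H$, according to the class $\mathcal G$. Put $s=1$ in the first case and $s=2n_0$ in the others. Theorems 5.2 and 6.5, together with Lemmas 7.1 and 7.2, give

$$\sigma_{\min}(G)=\begin{cases}O(sKb^{p-1}M)&\text{if $\Phi$ is satisfiable,}\\[2pt] \Omega(g\,sKb^{p-1}M)&\text{if $\Phi$ is far.}\end{cases} \tag{7.1}$$

Let $N$ be the size of $\Phi$. With $\eta$ fixed, $\Gamma$, $D$, and $R$ are polynomially bounded in $g$, and $b$ is polynomially bounded in $g$ and $N$. From (4.1),

$$1/\theta=O\bigl(g^{(2p-1)/(p-1)^2}\bigr),\qquad K=O\bigl(g^{1/\gamma_p}\bigr).$$

The graph $G$ can be constructed in time polynomial in $D^\ell$ and $M\le b^{4D^K}$. When $g$ is constant, this time is polynomial in $N$. Since $g$ is arbitrary, (7.1) proves (i).

For (ii), choose $\gamma<\gamma'<\gamma_p$ and let $g=\lceil(\log\log N)^{\gamma'}\rceil$. Then $K\log D=o(\log\log N)$, so $D^K=(\log N)^{o(1)}$. Also $\ell\log D=(\log N)(\log\log N)^{O(1)}$. The construction time and the number $n$ of vertices are therefore at most $N^{(\log N)^{o(1)}}$.

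For large $N$ we have $\log\log n\le2\log\log N$, and hence $(\log\log n)^\gamma=o(g)$. An algorithm as in (ii) would distinguish the two cases of (7.1) in time $N^{O(\log N)}$. $\square$

## 8. Conclusions.

Unless P = NP, bounded degree, planarity, small separators, and well-shaped elements do not together suffice for a constant-factor guarantee on the 2-sum. The near-optimality of spectral orderings observed in [11] thus reflects further properties of the test problems. Our meshes fill thin, highly branched domains, and our results do not exclude guarantees for domains of simple shape.

The results also separate parameters that are usually reduced by the same heuristics. On trees the 1-sum and the envelope size can be minimized exactly in polynomial time, while the 2-sum and the sum of squared row-widths are NP-hard to approximate within any constant. We make no claim about the exact work in an envelope factorization, which is governed by the squared front-widths.

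Two questions remain. We have no reason to believe that the exponent $\gamma_p$ is best possible, and it would be interesting to determine the true approximation threshold on trees. Further, our reduction has superpolynomial size when the gap grows, and we do not know whether a factor $(\log\log n)^\gamma$ can be excluded assuming only that P $\ne$ NP.
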